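# A Bounded Number of Sweeps in Any Order Reaches Every Point under Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-wise block coordinate descent on the Stiefel manifold rests on a completeness property: its updates can carry any feasible point to any other. The known proofs choose the order of the row pairs themselves, whereas a cyclic method is given an order and has to keep it. We determine, up to an absolute constant, what a prescribed order costs. **For every $n$, any 250 sweeps of Givens rotations, each visiting the pairs in an arbitrary order, represent every matrix in $\mathrm{SO}(n)$ exactly.** Elementary arguments give only $O(\sqrt n)$ sweeps. One sweep is not enough: for all $n\ge r\ge4$, some order reaches only an $e^{-\Omega(r)}$ fraction of $\mathrm{St}(n,r)$. The upper bound is constructive. We show that a single sweep can be inverted at a Gaussian point at distance of order $\sqrt n$ from the identity, and we split an arbitrary target into boundedly many such points. We also prove that, for smooth objectives, cyclic descent in any order finds an $\epsilon$-critical point in $O(\log^2 n/\epsilon)$ sweeps, where earlier bounds grew polynomially with $n$.

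## 1 Introduction

The OBCD method of Yuan (2023) addresses the problem
$$\min_{X\in\mathbb R^{n\times r}} f(X)+h(X),\quad \text{s.t. } X\in \mathrm{St}(n,r)\triangleq\{X: X^\top X=I_r\}.\tag{1}$$
At each step it picks a working set $B\subseteq[n]$ and multiplies the rows in $B$ by a small orthogonal matrix. Thus $X^+=WX$, where $W$ lies in the group $\mathrm O_B$ of orthogonal matrices that fix $e_i$ for every $i\notin B$.

A *schedule* is a list $\sigma=(B_1,\dots,B_T)$ of working sets. Its reachable set is
$$\mathcal R(\sigma)\triangleq \mathrm O_{B_T}\cdots \mathrm O_{B_2}\mathrm O_{B_1}.$$
We write $\mathcal R^+(\sigma)$ when every factor must have determinant one, and we call $\sigma$ *complete* if $\mathcal R(\sigma)=\mathrm O(n)$. A complete schedule can take any point of $\mathrm{St}(n,r)$ to any other, for every $r$.

A *sweep* is a schedule that lists each of the $N\triangleq n(n-1)/2$ pairs exactly once. It has exactly $\dim\mathrm O(n)$ angles. This paper asks: **how many sweeps are needed for completeness when an adversary chooses their orders?**

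### 1.1 Motivating Applications

▶ **Cyclic Block Coordinate Descent.** Yuan (2023) proposes a cyclic strategy that runs through an enumeration of all working sets. Theorem 3.1 and Corollary 3.2 of that paper state completeness for one pass through the enumeration, without specifying its order. The proof is a Givens QR factorization. It revisits adjacent rows many times, so it does not follow the cyclic schedule. The convergence analysis there covers only random working sets.

▶ **Angle-Parametrized Orthogonal Layers.** An orthogonal weight matrix can be stored as a product of Givens rotations, in an order chosen to suit the hardware. Hamze (2021), for example, treats the order as arbitrary and selects a round-robin order for parallelism. Whether such a layer represents every rotation is a question about $\mathcal R^+(\sigma)$.

### 1.2 Related Work

▶ **Factorizations in Special Orders.** Generalized Euler angles (Hoffman et al., 1972) and the triangular and rectangular interferometer meshes (Reck et al., 1994; Clements et al., 2016) use exactly $N$ two-dimensional factors. Their orders are designed so that each factor creates a zero that later factors preserve. Frerix & Bruna (2019) study approximation with freely chosen pairs.

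▶ **Generation of Lie Groups.** Davenport (1973) and Silva Leite (1991) study products of prescribed one-parameter subgroups of the rotation group. A Jacobian of full rank shows only that the reachable set has interior points. The same gap between local and global universality arises in circuit synthesis (Wierichs et al., 2025).

▶ **Cyclic Coordinate Descent.** Shalit & Chechik (2014) analyze random Givens coordinate descent. Gutman & Ho-Nguyen (2023) and Han et al. (2024) analyze cyclic rules on general classes of manifolds, with losses polynomial in the number of coordinates. The bound in Han et al. (2024, Theorem 4.2) scales as $N^2/T$ after $T$ sweeps. For Euclidean quadratic problems, logarithmic losses are known (Oswald, 1994; Sun & Hong, 2015).

▶ **Summary.** For arbitrary orders, elimination gives completeness in $n-1$ sweeps, and local inversion gives $O(\sqrt n)$ sweeps. Both arguments appear below. We know of no better bound in the literature.

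### 1.3 Contributions and Notations

***(i)*** Any 250 sweeps are complete, and the angles can be computed in nearly cubic time (Theorem 3.1). ***(ii)*** One sweep can miss all but an exponentially small part of the manifold (Theorem 3.3). ***(iii)*** For $h=0$, cyclic OBCD in any order loses at most a factor $O(\log^2 n)$, counted in sweeps, against the usual iteration bound for Riemannian gradient descent (Theorem 4.2).

Several ingredients are borrowed. We use Cauchy's method of majorants and the dyadic argument of Rademacher and Menshov. We compare trace moments term by term, in the spirit of Bandeira & van Handel (2016). We also cover a compact group by products of conjugates of one element, as in Nikolov & Segal (2012). The main new step is Lemma 2.4.

We write $\|\cdot\|_{\mathsf F}$, $\|\cdot\|_{\mathsf{sp}}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. We set $\operatorname{skew}(A)\triangleq(A-A^\top)/2$. The matrix $I_{n,r}$ consists of the first $r$ columns of $I_n$, and $\oplus$ denotes a block-diagonal sum. "Skew" means $A^\top=-A$, also for complex matrices.

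## 2 The Proposed Factorization Algorithm

▶ **The Sweep Map.** Fix a sweep $\sigma=(B_1,\dots,B_N)$. For a skew matrix $\Theta$, let $\Theta^{(t)}$ keep the two off-diagonal entries indexed by $B_t$ and set the others to zero. Define
$$W_\sigma(\Theta)\triangleq\exp(\Theta^{(N)})\cdots\exp(\Theta^{(1)}),\qquad E_\sigma(\Theta)\triangleq\operatorname{skew}(W_\sigma(\Theta))-\Theta .$$
Then $\mathcal R^+(\sigma)$ is the image of the real skew matrices under $W_\sigma$. We drop the subscript when the sweep is fixed.

We describe $W$ by a property that does not depend on the order.

**Definition 2.1.** A *walk* of length $m$ from $v_0$ to $v_m$ is a sequence $\gamma=(v_0,\dots,v_m)$ in $[n]$ whose consecutive entries differ. Put $\Theta_\gamma\triangleq\prod_{l=1}^m\Theta_{v_{l-1}v_l}$. Let $P$ be a matrix of formal power series in the entries of $\Theta$, and let $a(x)=\sum_{m\ge1}a_mx^m$ with $a_m\ge0$. We write $P\prec a$ if there are real numbers $c(\gamma)$ such that
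$$P_{ij}=\sum_{\gamma:\,i\to j}c(\gamma)\,\Theta_\gamma\quad\text{for all }i,j,\qquad |c(\gamma)|\le a_{\mathrm{length}(\gamma)}.$$
The sum runs over walks of positive length.

**Lemma 2.2.** (Proof in Appendix B.1) For every sweep:

**(a)** $W-I\prec \dfrac{x}{1-x}$ and $E\prec\rho(x)\triangleq\dfrac{x^2}{2(1-x)}$.

**(b)** Let $Q\in\mathrm{SO}(n)$ satisfy $\|Q-I\|_{\mathsf F}\le\frac14$. Started at zero, the iteration $\Theta\leftarrow\operatorname{skew}(Q)-E(\Theta)$ converges at rate $5/8$ to a real solution of $W(\Theta)=Q$.

**(c)** Every complex skew $\Theta$ satisfies $\|W(\Theta)\|_{\mathsf{sp}}\le2\exp(4.2\|\Theta\|_{\mathsf F}^2)$.

The diameter of $\mathrm{SO}(n)$ is of order $\sqrt n$, so part (b) gives completeness in $O(\sqrt n)$ sweeps. For a bound independent of $n$, one sweep must hit prescribed targets at distance of order $\sqrt n$.

▶ **Inverting a Sweep at a Gaussian Point.** We first solve $W(\Theta)=\exp(G)$ as an identity of formal series.

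**Lemma 2.3.** (Proof in Appendix B.2) For every sweep there is a skew formal series $\Psi(G)=\sum_{m\ge1}\Psi_m(G)$, with $\Psi_m$ homogeneous of degree $m$ and $\Psi_1(G)=G$, such that $W(\Psi(G))=\exp(G)$. Moreover $\Psi\prec\sum_m\psi_mx^m$, where the $\psi_m$ depend neither on $n$ nor on the order, and
$$\sum_{m\ge2}\psi_m4^{-m}\le0.1 .$$

These bounds guarantee convergence when $\|G\|_{\mathsf F}\le\frac14$. For random $G$, cancellation between walks makes a truncation accurate much farther out. The order affects only the coefficients $c(\gamma)$, and no choice of bounded coefficients can undo this cancellation.

Let $\mathcal G_n$ be the law of a real skew matrix with independent $\mathcal N(0,\frac1{400n})$ entries above the diagonal. This law is invariant under conjugation by $\mathrm O(n)$. Call a real skew matrix $G$ *admissible* if
$$\|G\|_{\mathsf{sp}}\le\tfrac15,\qquad \|G\|_{\mathsf F}\le0.06\sqrt n,\qquad \|G\|_*\ge0.034\,n .$$
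Put $K\triangleq\lceil12\ln n\rceil$ and $\Theta_\sigma(G)\triangleq\sum_{m\le K}\Psi_m(G)$.

**Lemma 2.4.** (Proof in Appendix B.3) Let $n\ge252$ and $G\sim\mathcal G_n$.

**(a)** $G$ is admissible with probability at least $0.99$.

**(b)** For every sweep $\sigma$,
$$\mathbb P\Big(G\text{ is admissible and }\|W_\sigma(\Theta_\sigma(G))-\exp(G)\|_{\mathsf F}>\tfrac1{5n}\Big)\le10^{-12}.$$

▶ **Splitting the Target.** The next lemma lets us replace a worst-case target by boundedly many Gaussian ones.

**Lemma 2.5.** (Proof in Appendix B.4) Let $4\mid n$ and let $G$ be admissible. Every $H\in\mathrm{SO}(n)$ is a product of 120 matrices of the form $\exp(VGV^\top)$ with $V\in\mathrm O(n)$.

▶ **The Main Algorithm.** Algorithm 1 combines these lemmas. Its matrices $G_l$ depend strongly on one another, but the analysis uses only the distribution of each one separately.

> **Algorithm 1: Factorization along prescribed sweeps** ($4\mid n$, $n\ge252$)
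>
> **Input:** $Q\in\mathrm{SO}(n)$ and sweeps $\sigma_1,\dots,\sigma_{241}$.
>
> **(S1)** Draw $G\sim\mathcal G_n$, and stop if it is not admissible. Independently draw $H_1$ from Haar measure on $\mathrm{SO}(n)$, and set $H_2=QH_1^\top$.
>
> **(S2)** For $i=1,2$, write $H_i=U_iT_iU_i^\top$, where $U_i\in\mathrm O(n)$ and $T_i$ is a direct sum of plane rotations with decreasing angles in $[0,\pi]$. Multiply $U_i$ on the right by independent uniform rotations of these planes.
>
> **(S3)** Apply Lemma 2.5 to $T_i$ and conjugate the factors by $U_i$. This gives $Q=H_2H_1=\exp(G_{240})\cdots\exp(G_1)$.
>
> **(S4)** Set $\Theta_l=\Theta_{\sigma_l}(G_l)$ and $Y=W_{\sigma_{240}}(\Theta_{240})\cdots W_{\sigma_1}(\Theta_1)$.
>
> **(S5)** Solve $W_{\sigma_{241}}(\Theta_{241})=QY^\top$ by Lemma 2.2(b).

## 3 Completeness Analysis

▶ **Boundedly Many Sweeps Suffice.** The following is the main result.

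**Theorem 3.1 (Completeness in Any Order).** (Proof in Appendix C.1) Let $n\ge2$, and let $\sigma_1,\dots,\sigma_{250}$ be arbitrary sweeps, equal or different.

**(a)** We have
$$\mathcal R^+(\sigma_{250})\cdots\mathcal R^+(\sigma_1)=\mathrm{SO}(n),\qquad \mathcal R(\sigma_{250})\cdots\mathcal R(\sigma_1)=\mathrm O(n).$$

**(b)** For any $Q\in\mathrm{SO}(n)$ and $\epsilon\in(0,1)$, a randomized algorithm finds, with probability at least $0.98$, angles that reproduce $Q$ to Frobenius error $\epsilon$. In exact arithmetic it uses three real Schur decompositions and $O(n^3(\log^3n+\log\frac1\epsilon))$ further operations.

The theorem also applies to larger working sets. Call a schedule an *epoch* if every pair of indices lies in at least one of its working sets.

**Corollary 3.2.** (Proof in Appendix C.2)

**(a)** Any 250 consecutive epochs are complete. In particular, an epoch of $O(n^2/k^2)$ blocks of size $k$, repeated in arbitrary orders, is complete after $O(n^2/k^2)$ updates. No complete schedule of $k$-blocks has fewer than $\frac{n(n-1)}{k(k-1)}$ updates.

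**(b)** If $750\le k\le n$, a single pass through all $\binom nk$ working sets is complete in every order.

▶ **One Sweep Does Not Suffice.** By Lemma 2.2(b), every sweep covers a neighborhood of the identity. Its reachable set can nevertheless be very small.

**Theorem 3.3.** (Proof in Appendix C.3)

**(a)** For $n=4$, let $\sigma_*=(\{1,3\},\{1,2\},\{3,4\},\{1,4\},\{2,3\},\{2,4\})$. Then $\mathcal R(\sigma_*)$ does not contain
$$Q_*=\frac1{\sqrt2}\begin{pmatrix}0&1&0&1\\1&0&1&0\\0&1&0&-1\\1&0&-1&0\end{pmatrix}\in\mathrm{SO}(4).$$

**(b)** There is an absolute constant $p<1$ with the following property. For every $n\ge4$ there is a sweep $\sigma$ such that, for all $4\le r\le n$, the set $\mathcal R(\sigma)I_{n,r}$ has uniform measure at most $p^{\lfloor r/4\rfloor}$ in $\mathrm{St}(n,r)$.

**Remark 3.4.** ***(i)*** For all $n\ge r\ge4$, the worst-case number of sweeps needed to connect any two points of $\mathrm{St}(n,r)$ lies between 2 and 250. ***(ii)*** Read for an arbitrary enumeration, the one-pass completeness statement of Yuan (2023) is false for $k=2$, even with reflections, and true for $k\ge750$. The factorization in the QR order used in its proof is unaffected.

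## 4 Convergence Analysis

Completeness says which points the updates can reach. We now show that the order also has little effect on the guaranteed rate of descent. Put $\ell\triangleq\lceil\log_2N\rceil$.

In Euclidean space, steps along distinct coordinates obey Pythagoras' theorem. Rotations do not commute, and the triangle inequality loses a factor $\sqrt N$. The true loss is at most logarithmic.

**Lemma 4.1.** (Proof in Appendix D.1) Let $B_1,\dots,B_T$ be distinct pairs and let $W_t\in\mathrm O_{B_t}$. Then
$$\|W_T\cdots W_1-I\|_{\mathsf F}^2\le(2\ell+1)^2\sum_{t=1}^T\|W_t-I\|_{\mathsf F}^2 .$$

Assume that $h=0$, that $\nabla f$ is $L_f$-Lipschitz, and that $\|\nabla f(X)\|_{\mathsf{sp}}\le C_f$ on $\mathrm{St}(n,r)$. With $k=2$ and the scalar majorant, OBCD multiplies the rows $B$ of the current iterate $X$ by
$$\bar V\in\arg\min_{V\in\mathrm O(2)}\ \langle V-I,[\nabla f(X)X^\top]_{BB}\rangle+\tfrac{L_f+\alpha}2\|V-I\|_{\mathsf F}^2.\tag{2}$$
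Write $\nabla_{\mathcal M}f(X)\triangleq\nabla f(X)-X\nabla f(X)^\top X$, and let $f_{\min}$ be the optimal value of (1).

**Theorem 4.2.** (Proof in Appendix D.2) Run (2) along any sequence of sweeps, with $\alpha=(L_f+C_f)(2\ell^2+\ell+1)$. The iterates $X^{sN}$ obtained after $s$ sweeps satisfy
$$\min_{0\le s<T}\|\nabla_{\mathcal M}f(X^{sN})\|_{\mathsf F}^2\le\frac{32\,\alpha\,(f(X^0)-f_{\min})}{T}.$$

**Remark 4.3.** The squared gradient norm therefore falls below $\epsilon$ within $O\big((L_f+C_f)(f(X^0)-f_{\min})\log^2n/\epsilon\big)$ sweeps. The guarantee is deterministic, and the orders may be chosen adaptively.

## 5 Conclusions

A prescribed order can destroy the completeness of one sweep, but it can increase the number of updates needed for completeness only by an absolute factor. For smooth objectives it costs at most a squared logarithm in the convergence bound.

We have not optimized the constant 250. We do not know whether two sweeps always suffice, or whether one pass always suffices for $3\le k<750$. Theorem 4.2 does not cover nonsmooth $h$.

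# Appendix

Appendix A collects the tools. Appendices B, C and D prove the results of Sections 2, 3 and 4.

## A Technical Preliminaries and Relevant Lemmas

### A.1 Technical Preliminaries

We use two standard Gaussian facts (see Davidson & Szarek, 2001).

**(F1)** If $\varphi$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(\varphi\ge\mathbb E\varphi+t)\le e^{-t^2/(2\lambda^2)}$ for $t\ge0$.

**(F2)** Let a symmetric $n\times n$ matrix have independent centered Gaussian entries on and above the diagonal, with variance 2 on the diagonal and 1 above it. The expectation of its largest eigenvalue is at most $2\sqrt n$.

We also use the following identity. If $Y^\top Y=YY^\top=I$ and $Y=S+A$, with $S$ symmetric and $A$ skew, then adding the two equations gives
$$S^2=I+A^2.\tag{3}$$

### A.2 Relevant Lemmas

**Lemma A.1.** Let $P\prec a$.

**(a)** If $\Psi$ is skew and $\Psi\prec b$, then $P(\Psi)\prec a\circ b$.

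**(b)** Let $\Theta,\Theta'$ be complex skew matrices of Frobenius norm at most $y$, where $y$ is below the radius of convergence of $a$. Then $\|P(\Theta)\|_{\mathsf F}\le a(y)$ and $\|P(\Theta)-P(\Theta')\|_{\mathsf F}\le a'(y)\|\Theta-\Theta'\|_{\mathsf F}$.

*Proof.* (a) Substitution replaces each step of a walk by a walk with the same endpoints. A given walk of length $m$ arises at most once for each way of cutting it into nonempty consecutive pieces. The modulus of its coefficient is therefore at most $\sum_la_l\sum_{m_1+\dots+m_l=m}b_{m_1}\cdots b_{m_l}$. This is the coefficient of $x^m$ in $a\circ b$.

(b) Let $|\cdot|$ denote the entrywise modulus. Entrywise, $|P(\Theta)|\le\sum_ma_m|\Theta|^m$. Telescoping each monomial gives
$$|P(\Theta)-P(\Theta')|\le\sum_ma_m\sum_{j<m}|\Theta|^j\,|\Theta-\Theta'|\,|\Theta'|^{m-1-j}.$$
Both claims follow because the Frobenius norm is submultiplicative. ∎

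**Lemma A.2.** Let $n\ge252$, $G\sim\mathcal G_n$, $1\le m\le n$ and $P\prec x^m$. Then
$$\mathbb P\big(\|P(G)\|_{\mathsf{sp}}>5^{-m}\big)\le n(5/6)^n .$$

*Proof.* Put $\nu=1/(20\sqrt n)$. Let $S$ be the symmetric matrix with zero diagonal that agrees with $G$ above the diagonal.

By (F2), and Jensen's inequality applied to the missing diagonal, $\mathbb E\lambda_{\max}(\pm S)\le2\nu\sqrt n$. Both $\lambda_{\max}(\pm S)$ are $\sqrt2\nu$-Lipschitz in the underlying standard Gaussians. Hence (F1) gives
$$\mathbb P\big(\|S\|_{\mathsf{sp}}>\nu(2\sqrt n+t)\big)\le2e^{-t^2/4}.$$
Integrating this tail and using Minkowski's inequality,
$$\big(\mathbb E\|S\|_{\mathsf{sp}}^{2n}\big)^{1/(2n)}\le\nu\big(2\sqrt n+2(2\cdot n!)^{1/(2n)}\big)\le\tfrac16.\tag{4}$$
The last step uses $2\cdot n!\le2e\sqrt n\,(n/e)^n\le(4n/9)^n$.

Let $j=\lfloor n/m\rfloor$ and $q=mj$, so that $n/2\le q\le n$. Expand $\operatorname{tr}[(P(G)P(G)^\top)^j]$ and reverse the walks that come from the transposed factors. Reversal changes a monomial only by a sign. The result is $\sum_\gamma c'(\gamma)G_\gamma$, summed over closed walks of length $2q$, with $|c'(\gamma)|\le1$.

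Each $\mathbb ES_\gamma$ is a product of moments of centered Gaussians, so it is nonnegative. Also $|\mathbb EG_\gamma|=\mathbb ES_\gamma$. With (4), this gives
$$\mathbb E\|P(G)\|_{\mathsf{sp}}^{2j}\le\sum_\gamma\mathbb ES_\gamma=\mathbb E\operatorname{tr}S^{2q}\le n\,6^{-2q}.$$
Markov's inequality bounds the probability by $n(5/6)^{2q}\le n(5/6)^n$. ∎

**Lemma A.3.** Let $T\le2^\ell$ and $w_1,\dots,w_T\ge0$. Let $Y_0,\dots,Y_T$ be points of a Euclidean space with $\|Y_b-Y_a\|^2\le\kappa^2\sum_{a<t\le b}w_t$ for all $a<b$. Let $\Pi_1,\dots,\Pi_T$ be orthogonal projections with mutually orthogonal ranges. Then
$$\sum_{t=1}^T\|\Pi_t(Y_{t-1}-Y_0)\|^2\le\ell^2\kappa^2\sum_{t=1}^Tw_t .$$

*Proof.* The binary expansion of $t-1$ splits $(0,t-1]$ into dyadic intervals, with at most one of each length $2^j$, $0\le j<\ell$. Let $D_{t,j}$ be the increment of $Y$ over the interval of length $2^j$, or zero if there is none.

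Fix $j$, and let $(a,b]$ range over the disjoint dyadic intervals of length $2^j$ inside $(0,T]$. Then
$$\sum_t\|\Pi_tD_{t,j}\|^2\le\sum_{(a,b]}\sum_t\|\Pi_t(Y_b-Y_a)\|^2\le\sum_{(a,b]}\|Y_b-Y_a\|^2\le\kappa^2\sum_tw_t .$$
Since $Y_{t-1}-Y_0=\sum_jD_{t,j}$, Minkowski's inequality gives the claim. ∎

## B Proofs for Section 2

### B.1 Proof of Lemma 2.2

**Part (a).** Label each step of a walk by the position of its pair in the sweep. Expanding the exponentials gives $(W-I)_{ij}=\sum_{\gamma:i\to j}c(\gamma)\Theta_\gamma$. If the labels along $\gamma$ are nonincreasing and label $t$ occurs $m_t$ times, then $c(\gamma)=\prod_t1/m_t!$. Otherwise $c(\gamma)=0$. This proves the first bound.

Let $\bar\gamma$ be the reversal of a walk $\gamma$ of length $m$. In $\operatorname{skew}(W)$, the walk $\gamma$ has coefficient $\frac12(c(\gamma)-(-1)^mc(\bar\gamma))$. For $m=1$ this equals 1, and it is cancelled in $E$. For $m\ge2$ there are two cases.

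- If $\gamma$ has two different labels, at most one of $c(\gamma)$ and $c(\bar\gamma)$ is nonzero.
- If $\gamma$ has only one label, both equal $1/m!\le\frac12$.

In both cases the coefficient has modulus at most $\frac12$. Hence $E\prec\rho$.

**Part (b).** We have $\|\operatorname{skew}(Q)\|_{\mathsf F}\le\frac14$, $\rho(\frac13)=\frac1{12}$ and $\rho'(\frac13)=\frac58$. By Lemma A.1(b), the iteration is a $\frac58$-contraction of the ball $\|\Theta\|_{\mathsf F}\le\frac13$ of real skew matrices into itself.

Its fixed point satisfies $\operatorname{skew}(W(\Theta))=\operatorname{skew}(Q)$ and $\|W(\Theta)-I\|_{\mathsf F}\le\frac12$. The symmetric parts of $W(\Theta)$ and $Q$ are thus positive definite. By (3) they have the same square, so they coincide.

**Part (c).** Scan the factors in order, and close a group as soon as the sum of $\|\Theta^{(t)}\|_{\mathsf F}^2$ over the group exceeds $\frac14$. This produces $q\le4\|\Theta\|_{\mathsf F}^2$ closed groups and one final group, which may be empty.

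Without its closing factor, each group has the form $W(\Theta')$ with $\|\Theta'\|_{\mathsf F}\le\frac12$. By (a) and Lemma A.1(b), its spectral norm is at most 2.

A closing factor has norm at most $\exp(\|\Theta^{(t)}\|_{\mathsf F}/\sqrt2)$. By Cauchy–Schwarz, these exponents sum to at most $\sqrt{q/2}\,\|\Theta\|_{\mathsf F}\le\sqrt2\|\Theta\|_{\mathsf F}^2$. Therefore $\|W(\Theta)\|_{\mathsf{sp}}\le2^{q+1}\exp(\sqrt2\|\Theta\|_{\mathsf F}^2)$. The claim follows from $4\ln2+\sqrt2<4.2$. ∎

### B.2 Proof of Lemma 2.3

Starting from zero, define
$$\Psi^{[l+1]}=\sinh G-E(\Psi^{[l]}),\qquad\psi^{[l+1]}=\sinh x+\rho(\psi^{[l]}).\tag{5}$$
Both $E$ and $\rho$ start in degree two, so the terms of degree at most $l$ do not change after step $l$. Let $\Psi$ and $\psi$ be the formal limits. Then $\Psi$ is skew, $\Psi_1=G$ and $\psi_1=1$.

Since $\sinh G\prec\sinh x$, Lemma A.1(a) gives $\Psi^{[l]}\prec\psi^{[l]}$ for every $l$. Hence $\Psi\prec\psi$. Also
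$$\sinh\tfrac14+\rho(0.35)<0.2527+0.0943<0.35 .$$
By induction $\psi^{[l]}(\frac14)\le0.35$, and so $\psi(\frac14)\le0.35$. Subtracting the linear term gives $\sum_{m\ge2}\psi_m4^{-m}\le0.1$.

The formal series $Y=W(\Psi(G))$ satisfies $Y^\top Y=YY^\top=I$. By (5), its skew part is $\sinh G$. By (3), its symmetric part $S$ satisfies $S^2=\cosh^2G$.

Put $D=S-\cosh G$. Then $SD+D\cosh G=0$. Both $S$ and $\cosh G$ have constant term $I$, so a nonzero homogeneous part $D_m$ of least degree would satisfy $2D_m=0$. Thus $D=0$ and $Y=\exp G$. ∎

### B.3 Proof of Lemma 2.4

**Part (a).** Let $\nu=1/(20\sqrt n)$. We check the three conditions in turn.

By Lemma A.2 with $m=1$, the spectral condition fails with probability at most $n(5/6)^n$.

The Frobenius norm has mean at most $\nu n=0.05\sqrt n$ and Lipschitz constant $\sqrt2\nu$. By (F1), the second condition fails with probability at most $e^{-0.01n^2}$.

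Direct computation gives $\mathbb E\|G\|_{\mathsf F}^2=\nu^2n(n-1)$ and $\mathbb E\|G^2\|_{\mathsf F}^2=\nu^4n(n-1)(2n-1)$. Hölder's inequality for the singular values yields
$$\mathbb E\|G\|_*\ge\frac{(\mathbb E\|G\|_{\mathsf F}^2)^{3/2}}{(\mathbb E\|G^2\|_{\mathsf F}^2)^{1/2}}\ge\frac{n-1}{20\sqrt2}\ge0.0352\,n .$$
The nuclear norm has Lipschitz constant $\sqrt{2n}\,\nu=\sqrt2/20$, and $0.0012n\ge0.3$. By (F1), the third condition fails with probability at most $e^{-9}$.

These three probabilities sum to less than $0.01$.

**Part (b).** By Lemmas 2.3 and A.2, outside an event of probability at most $n^2(5/6)^n\le10^{-12}$ we have
$$\|\Psi_m(G)\|_{\mathsf F}\le\sqrt n\,\psi_m5^{-m}\quad\text{for all }2\le m\le n.\tag{6}$$
Fix an admissible $G$ that satisfies (6). For $z\in\mathbb C$, define
$$Z(z)=\sum_{m=1}^nz^m\Psi_m(G),\qquad D(z)=W(Z(z))-\exp(zG).$$
The function $D$ is entire. By the formal identity in Lemma 2.3, its Taylor coefficients vanish through degree $n$.

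On the circle $|z|=\frac54$,
$$\|Z(z)\|_{\mathsf F}\le\sqrt n\Big(\tfrac54\cdot0.06+\sum_{m\ge2}\psi_m4^{-m}\Big)\le0.175\sqrt n .$$
Lemma 2.2(c) then gives $\|W(Z(z))\|_{\mathsf{sp}}\le2e^{0.13n}$. On the same circle, $\|\exp(zG)\|_{\mathsf{sp}}\le e^{1/4}$. The maximum principle for $D(z)/z^{n+1}$, together with $\ln\frac54>0.22$, yields
$$\|D(1)\|_{\mathsf F}\le\sqrt n\,(4/5)^{n+1}\cdot3e^{0.13n}\le3\sqrt n\,e^{-0.09n}\le\frac1{10n}.\tag{7}$$

It remains to shorten the sum. We have $K\le n$ and $(4/5)^K\le n^{-5/2}$. So (6) gives
$$\|Z(1)-\Theta_\sigma(G)\|_{\mathsf F}\le0.1\sqrt n\,(4/5)^K\le\frac1{10n^2}.$$
For real skew arguments all factors of $W$ are orthogonal, and telescoping gives
$$\|W(\Theta)-W(\Theta')\|_{\mathsf F}\le\sum_t\|\Theta^{(t)}-\Theta'^{(t)}\|_{\mathsf F}\le n\|\Theta-\Theta'\|_{\mathsf F}.$$
Hence the truncation adds at most $1/(10n)$ to the error in (7). ∎

### B.4 Proof of Lemma 2.5

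Let $R(\varphi,\varphi')\in\mathrm{SO}(4)$ be the direct sum of the plane rotations by $\varphi$ and $\varphi'$. Conjugacy always refers to the full orthogonal group.

**Step 1: four dimensions.** Let $\mu,\mu'\in[0,\frac15]$ and $0\le\tau\le\mu+\mu'$. We claim that $R(\tau,\tau)$ and $R(\tau,-\tau)$ are each a product of two conjugates of $R(\mu,\mu')$.

Identify $\mathbb R^4$ with the quaternions, and put $a=(\mu+\mu')/2$ and $b=(\mu-\mu')/2$. For unit imaginary quaternions $u,v$, the map $x\mapsto e^{au}xe^{bv}$ is conjugate to $R(a+b,a-b)=R(\mu,\mu')$. Composing the maps for $(u,v)$ and $(u',-v)$ gives left multiplication by $e^{au}e^{au'}$.

The real part of this quaternion is $\cos^2a-\langle u,u'\rangle\sin^2a$, which takes every value in $[\cos2a,1]$. Choose $u,u'$ so that it equals $\cos\tau$. The composition is then conjugate to $R(\tau,\tau)$, and hence also to $R(\tau,-\tau)$. Conjugating both factors proves the claim.

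**Step 2: normal forms.** The eigenvalues of $G$ are $\pm\mathrm i\mu_1,\dots,\pm\mathrm i\mu_{n/2}$, where $0\le\mu_j\le\frac15$ and $\sum_j\mu_j\ge0.017n$. Group the $\mu_j$ into $n/4$ couples, and call the sum of a couple its *capacity*. The capacities lie in $[0,0.4]$ and have mean at least $0.068$.

After conjugation, $H$ is a direct sum of $n/4$ blocks $R(\varphi,\varphi')$ with $0\le\varphi'\le\varphi\le\pi$. Each block equals $R(\xi,\xi)R(\eta,-\eta)$, where $\xi=(\varphi+\varphi')/2$ and $\eta=(\varphi-\varphi')/2$. In particular, $\xi,\eta\ge0$ and $\xi+\eta\le\pi$.

**Step 3: allocation.** Perform 60 rounds. In each round, assign the couples bijectively to the blocks, giving larger capacities to the blocks that have received less so far.

The totals of two blocks never differ by more than $0.4$. Indeed, after each round their difference is a difference of two numbers in $[0,0.4]$. Every block therefore receives at least $60\cdot0.068-0.4>\pi+0.4$.

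A block spends its first rounds on factors $R(\tau,\tau)$ whose angles sum to $\xi$. This wastes at most $0.4$ of capacity. It spends the remaining rounds on factors $R(\tau,-\tau)$ whose angles sum to $\eta$, with $\tau=0$ allowed.

By Step 1, the direct sum of the factors in any one round is a product of two conjugates of $\exp G$. The 60 rounds give 120 conjugates. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

**Step 1: reducing the dimension.** Let $Q\in\mathrm{SO}(n)$ and $x=Q^\top e_n$. In the first sweep use only the pairs $\{i,n\}$, in the order in which they occur. Choose each rotation to make the $i$-th entry of the current vector zero and its $n$-th entry nonnegative.

The product $P$ of these rotations satisfies $Px=e_n$, so $QP^\top\in\mathrm{SO}(n-1)\oplus1$. The later sweeps restrict to sweeps on $[n-1]$. Thus one sweep lowers the dimension by one, and $n-1$ sweeps always suffice. This settles $n\le251$.

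For $n\ge252$, at most three sweeps reduce the dimension to a multiple of four that is still at least 252. Unused sweeps can be set to the identity. It remains to show that Algorithm 1 succeeds with positive probability.

**Step 2: the law of the factors.** Each of $H_1,H_2$ is Haar distributed on $\mathrm{SO}(n)$ and independent of $G$. Almost surely the angles of $T_i$ are distinct and lie in $(0,\pi)$. The centralizer of $T_i$ in $\mathrm O(n)$ then consists of the rotations of its $n/2$ planes. So after (S2), given $H_i$, the matrix $U_i$ is uniform on the coset $\{U:UT_iU^\top=H_i\}$.

For fixed $O\in\mathrm O(n)$, replacing $H_i$ by $OH_iO^\top$ preserves its law and preserves $T_i$. It multiplies the coset by $O$ on the left. Hence $U_i$ is Haar distributed on $\mathrm O(n)$ and independent of $(T_i,G)$.

Each $G_l$ has the form $(U_iV_l)G(U_iV_l)^\top$, where $V_l$ is computed from $(T_i,G)$ by the explicit construction in B.4. Given $(T_i,G)$, the matrix $U_iV_l$ is Haar distributed. Both $\mathcal G_n$ and admissibility are invariant under conjugation. Therefore, conditionally on $G$ being admissible, each $G_l$ has the law $\mathcal G_n$ conditioned on admissibility.

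**Step 3: the exact factorization.** By Lemma 2.4 and a union bound, the following holds with probability at least $0.99-240\cdot10^{-12}>0.98$. The matrix $G$ is admissible, and
$$\|W_{\sigma_l}(\Theta_l)-\exp G_l\|_{\mathsf F}\le\frac1{5n}\quad\text{for }l=1,\dots,240 .$$
All these matrices are orthogonal, so the errors at most add:
$$\|QY^\top-I\|_{\mathsf F}=\|Q-Y\|_{\mathsf F}\le\frac{48}n<\frac14 .$$
Lemma 2.2(b) now gives $Q=W_{\sigma_{241}}(\Theta_{241})\,Y$ exactly. This proves the first identity in (a).

The set $\mathcal R(\sigma_{250})\cdots\mathcal R(\sigma_1)$ thus contains $\mathrm{SO}(n)$. It is also invariant under right multiplication by a reflection in the first working set, so it equals $\mathrm O(n)$.

**Step 4: cost.** Given Schur forms of $G,H_1,H_2$, the reductions of Step 1 and steps (S1)–(S3) cost $O(n^3)$. Here a scalar random draw or the evaluation of an elementary function counts as one operation.

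To obtain $\Theta_{\sigma_l}(G_l)$, run $K$ steps of (5) with $zG_l$ in place of $G$, working modulo $z^{K+1}$, and then put $z=1$. One step applies $N$ rotations to a matrix of truncated polynomials and costs $O(NnK^2)$. So (S4) costs $O(n^3\log^3n)$.

Each iteration in (S5) costs $O(n^3)$. By Lemma A.1(b), $W$ is $\frac94$-Lipschitz on the ball $\|\Theta\|_{\mathsf F}\le\frac13$. Hence $O(1+\log\frac1\epsilon)$ iterations suffice. This proves (b). ∎

### C.2 Proof of Corollary 3.2

**Part (a).** Given an epoch, order the pairs by the first working set that contains them, breaking ties arbitrarily. The updates assigned to a working set $B$ multiply to an element of $\mathrm O_B$. So the reachable set of the epoch contains that of a sweep, and Theorem 3.1 applies.

Epochs with $O(n^2/k^2)$ blocks exist. Split $[n]$ into $O(n/k)$ groups of size at most $\lfloor k/2\rfloor$, and take a block containing each union of two groups. The lower bound follows from $\dim\mathrm O_B=k(k-1)/2$.

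**Part (b).** The case $n=k$ is trivial, so let $n>k$. Cut the list greedily into shortest possible epochs, and suppose that only $j\le249$ epochs are completed.

In each completed epoch, some pair occurs only in its last block. The remainder of the list misses some pair altogether. Choose a set $F$ of 500 indices that contains these $j+1$ pairs.

Any block containing $F$ must be the last block of a completed epoch. But there are $\binom{n-500}{k-500}\ge n-500>249$ such blocks, which is a contradiction. So the list contains 250 consecutive epochs, and (a) applies. ∎

### C.3 Proof of Theorem 3.3

**Part (a).** The matrix $Q_*$ is orthogonal, symmetric and traceless, so its determinant is 1. Suppose that
$$Q_*=W_{24}\,M\,W_{13},\qquad M=(W_{23}W_{14})(W_{34}W_{12}),\qquad W_{ij}\in\mathrm O_{\{i,j\}}.$$
Rows 1 and 4 of $W_{23}W_{14}$ are supported on $\{1,4\}$. Columns 1 and 2 of $W_{34}W_{12}$ are supported on $\{1,2\}$, and columns 3 and 4 on $\{3,4\}$. Each of these two sets meets $\{1,4\}$ in one index. Hence $M(\{1,4\},\{1,2\})$ and $M(\{1,4\},\{3,4\})$ have rank at most one:
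$$M_{11}M_{42}=M_{12}M_{41},\qquad M_{13}M_{44}=M_{14}M_{43}.\tag{8}$$

The matrix $Q_*$ exchanges $\operatorname{span}(e_1,e_3)$ and $\operatorname{span}(e_2,e_4)$, and so does $M=W_{24}^\top Q_*W_{13}^\top$. Thus $M_{11}=M_{13}=M_{42}=M_{44}=0$.

Since $W_{24}$ fixes $e_1$, and $W_{13}$ fixes $e_2$ and $e_4$, we also have $M_{12}=M_{14}=1/\sqrt2$. Now (8) forces $M_{41}=M_{43}=0$. The fourth row of the orthogonal matrix $M$ is then zero, a contradiction.

**Part (b).** Let $p$ be the Haar measure of $\mathcal R(\sigma_*)$ in $\mathrm O(4)$. This set is compact and omits $Q_*$, so $p<1$.

*The order.* Put $J=\{5,\dots,n\}$. Define $\sigma$ recursively by listing:

1. the sweep already constructed on $J$, or any sweep on $J$ if $|J|<4$;
2. the sweep $\sigma_*$;
3. for $a=1,2,3,4$ in turn, the pairs $\{a,5\},\dots,\{a,n\}$.

*A normal form.* Diagonal sign matrices normalize every $\mathrm O_B$. In particular, the reachable set of a sweep on at least two indices is invariant under multiplication by them. Every element of $\mathrm O(2)$ is a rotation with nonnegative cosine times a sign matrix.

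Pushing the signs to the right, we can write each element of $\mathcal R(\sigma)$ as $C(\Gamma\oplus Y)$ with $C=S_4S_3S_2S_1$. Here $\Gamma\in\mathcal R(\sigma_*)$, and $S_a$ is a product of rotations with nonnegative cosines on the pairs $\{a,5\},\dots,\{a,n\}$. The matrix $Y$ is orthogonal. If $|J|\ge4$, it is reachable by the sweep on $J$.

*Uniqueness of $C$.* Let $\mathcal V=C\operatorname{span}(e_1,\dots,e_4)$, and suppose that $\mathcal V$ projects isomorphically onto the first four coordinates. We claim that $\mathcal V$ determines $C$.

The leading $4\times4$ block of $C$ is lower triangular. Its $a$-th diagonal entry is $(S_a)_{aa}$, the product of the cosines in $S_a$. This block is invertible, so all the cosines are positive.

It follows that $S_4e_4=Ce_4$ is the unique unit vector $x\in\mathcal V$ with $x_1=x_2=x_3=0$ and $x_4>0$. The angles of $S_4$ lie in $(-\frac\pi2,\frac\pi2)$ and are the spherical coordinates of $x$, so they are determined. Now repeat the argument with
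$$S_4^\top\mathcal V\cap e_4^\perp=S_3S_2S_1\operatorname{span}(e_1,e_2,e_3).$$
This determines $S_3$, and then in the same way $S_2$ and $S_1$.

*The measure.* Let $X$ be uniform on $\mathrm{St}(n,r)$, and let $\mathcal V$ be the span of its first four columns. Almost surely $\mathcal V$ has the projection property. If $X\in\mathcal R(\sigma)I_{n,r}$, then the matrix $C=C(\mathcal V)$ exists and
$$C^\top X=\Gamma\oplus YI_{n-4,r-4}.$$

Condition on a subspace $\mathcal V$ for which $C(\mathcal V)$ exists. Then $C^\top X=\Gamma'\oplus X'$, where $\Gamma'$ is uniform on $\mathrm O(4)$, $X'$ is uniform on $\mathrm{St}(n-4,r-4)$, and the two are independent.

Let $p_{n,r}$ be the probability that $X$ is reachable. We obtain $p_{n,r}\le p$ for $r\ge4$, and $p_{n,r}\le p\cdot p_{n-4,r-4}$ for $r\ge8$. Induction gives $p_{n,r}\le p^{\lfloor r/4\rfloor}$. ∎

## D Proofs for Section 4

Let $\Pi_t$ be the orthogonal projection onto the skew matrices supported on $B_t\times B_t$. Distinct pairs give orthogonal ranges. Put $w_t=\|W_t-I\|_{\mathsf F}^2$ and $w=\sum_tw_t$.

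### D.1 Proof of Lemma 4.1

Let $\kappa$ be the least constant such that $\|W_T\cdots W_1-I\|_{\mathsf F}^2\le\kappa^2w$ for all lists of distinct pairs in $[n]$ and all choices of factors. The triangle inequality gives $\kappa\le\sqrt N$, so $\kappa$ is finite.

Put $U_0=I$, $U_t=W_t\cdots W_1$ and $\Delta_t=W_t-I$. Orthogonality of $W_t$ gives $\Delta_t=\operatorname{skew}(\Delta_t)-\frac12\Delta_t^\top\Delta_t$. Therefore
$$\begin{aligned}\|U_t-I\|_{\mathsf F}^2-\|U_{t-1}-I\|_{\mathsf F}^2&=-2\operatorname{tr}(\Delta_tU_{t-1})\\&=\operatorname{tr}(\Delta_t^\top\Delta_tU_{t-1})+2\langle\operatorname{skew}(\Delta_t),U_{t-1}-I\rangle\\&\le w_t+2\sqrt{w_t}\,\|\Pi_t(U_{t-1}-I)\|_{\mathsf F}.\end{aligned}$$

Since $\|U_b-U_a\|_{\mathsf F}=\|W_b\cdots W_{a+1}-I\|_{\mathsf F}$, Lemma A.3 applies to $(U_t)$ with the same constant $\kappa$. Summing over $t$ and using Cauchy–Schwarz gives
$$\|U_T-I\|_{\mathsf F}^2\le(1+2\ell\kappa)\,w .$$
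By minimality, $\kappa^2\le1+2\ell\kappa$. Hence $\kappa\le2\ell+1$. ∎

### D.2 Proof of Theorem 4.2

Consider one sweep, with iterates $X^t=W_tX^{t-1}$ for $t=1,\dots,N$. Put $L=L_f+C_f$ and $\Omega(X)=\operatorname{skew}(\nabla f(X)X^\top)$. The map $\Omega$ is $L$-Lipschitz on $\mathrm{St}(n,r)$, and $\nabla_{\mathcal M}f(X)=2\Omega(X)X$.

**Step 1: decrease.** Compare $\bar V$ with $I$ in (2), and use smoothness together with $\|X^t-X^{t-1}\|_{\mathsf F}^2\le w_t$. As in Yuan (2023), this gives $f(X^t)\le f(X^{t-1})-\frac\alpha2w_t$. Hence
$$w\le\tfrac2\alpha\big(f(X^0)-f(X^N)\big).\tag{9}$$

**Step 2: partial gradients.** Let $M=[\nabla f(X^{t-1})(X^{t-1})^\top]_{B_tB_t}$ and $\beta=L_f+\alpha$. On $\mathrm O(2)$, the objective in (2) equals $\langle V,M-\beta I\rangle$ plus a constant. So $\bar V^\top(M-\beta I)$ is symmetric, and
$$\operatorname{skew}(M)=\beta\operatorname{skew}(\bar V^\top-I)+\operatorname{skew}\big((I-\bar V^\top)M\big).$$
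Since $\|M\|_{\mathsf{sp}}\le C_f$, it follows that
$$\|\Pi_t\Omega(X^{t-1})\|_{\mathsf F}\le(\alpha+L)\sqrt{w_t}.\tag{10}$$

**Step 3: the full gradient.** By Lemma 4.1, the points $Y_t=\Omega(X^t)$ satisfy the hypothesis of Lemma A.3 with $\kappa=(2\ell+1)L$. The ranges of $\Pi_1,\dots,\Pi_N$ span the skew matrices. Minkowski's inequality, (10) and Lemma A.3 therefore give
$$\|\Omega(X^0)\|_{\mathsf F}=\Big(\sum_t\|\Pi_t\Omega(X^0)\|_{\mathsf F}^2\Big)^{1/2}\le\big(\alpha+L+\ell(2\ell+1)L\big)\sqrt w=2\alpha\sqrt w .$$
Combining this with (9),
$$\|\nabla_{\mathcal M}f(X^0)\|_{\mathsf F}^2\le16\alpha^2w\le32\alpha\big(f(X^0)-f(X^N)\big).$$
Summing this inequality over $T$ sweeps proves the theorem. ∎
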